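# Approximating the parametric maximum flow values of an undirected network from short labels of its critical nodes

Claude

*Autonomous unpublished manuscript*

**Abstract** We study undirected networks in which the source, the sink and a set of critical nodes are all chosen after preprocessing. The edges at the critical nodes fall below their nominal capacities according to arbitrary prescribed nonincreasing functions of a common parameter. For fixed $k$ and $\varepsilon>0$, we give every node a label of polylogarithmic length such that the labels of any $k$ nodes, used as terminals or as critical nodes, determine the whole parametric maximum flow value function within a factor $1+\varepsilon$. The labels are built deterministically in polynomial time and decoded in polylogarithmic time. In particular, they approximate the maximum flow value between any two nodes after any fixed number of node failures.

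We then show that labels of linear length are necessary if the network is directed, if exact values are required, if capacities may exceed their nominal values, or if they may follow arbitrary monotone functions in opposite directions.

**Keywords** Maximum flow · Parametric capacity · Node failures · Labeling schemes

## Introduction

Parametric maximum flow algorithms exploit the fact that the minimum cuts of related networks resemble one another. Gallo, Grigoriadis, and Tarjan (1989) proved that the cuts are nested when the capacities at the source increase and those at the sink decrease. McCormick (1999) extended this to arborescences of parametric arcs. Arai, Ueno, and Kajitani (1993) and Scutellà (2007) let the capacities vary around one further node, called *critical*. In all these works the source, the sink and the place of the variation are fixed in advance.

Scutellà (2007) ends with three questions. What happens with several critical nodes? What happens with other kinds of variation, for instance when all the capacities at a critical node decrease? And what can be said about the flow values between all pairs of nodes? Together they ask for a single preprocessing of the network that serves every source, every sink, every small set of critical nodes and every value of the parameter.

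Without critical nodes, undirected networks admit such a preprocessing. It is the tree of Gomory and Hu (1961), which can be distributed into short node labels (Katz, Katz, Korman, and Peleg, 2004). The study of its sensitivity goes back to Elmaghraby (1964), and has concentrated on changes to a few edges. For unit capacities, Baswana and Pandey (2022) handle all pairs and one edge update in $O(n^2)$ space, where $n$ is the number of nodes. Choudhary, Kumar, and Saggi (2026) handle several edge updates in roughly quadratic space, for a fixed pair or for flow values up to a fixed bound. Bhanja, Kenneth-Mordoch, and Petruschka (2026) decide in linear space whether inserting an edge changes a flow value. Chitnis, Kamma, and Krauthgamer (2016) study the exact cut values between small sets of terminals.

A critical node is harder to handle. It changes an unbounded number of edges, and it changes them differently for each value of the parameter. Even complete failure is a nontrivial case. For it, Parter, Petruschka, and Pettie (2024) gave polylogarithmic labels that decide whether the flow value is positive. Fault-tolerant sparsifiers (Zhu, Storandt, Lam, Han, and Bi, 2019) approximate the value, but leave a flow problem on $n$ nodes to be solved for each query.

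Here we address the three questions together, for approximate flow values in undirected networks. Suppose that the capacities are integers at most $U$, that the parameter takes $h$ values, and that the capacities at a critical node are arbitrary nonincreasing functions bounded by the nominal ones. For fixed $k$ and $\varepsilon$, we construct labels of $O(\log^{5k+1}(nh)\log(nU))$ bits. The labels of any $k$ nodes determine, within $1+\varepsilon$ and for all $h$ values at once, every parametric flow problem whose terminals and critical nodes are among them. The rest of the network is not consulted. We know of no earlier result of this kind in the literature, even for $h=1$ and complete failures.

The role of the nesting property is taken by a structural theorem. On any separator of bounded size, all these problems have almost optimal cuts that follow one of a constant number of patterns. The constant depends neither on $n$ nor on $h$.

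Several familiar ideas enter the proof. Lemma 1.1 is a form of region growing (Leighton and Rao, 1999), and the clusters of Section 2.2 are in the spirit of sparse covers (Awerbuch and Peleg, 1990). The alternative between a balanced separator and uniformly small cut sides comes from parameterized cut algorithms (Chitnis, Cygan, Hajiaghayi, Pilipczuk, and Pilipczuk, 2016). Our patterns play a part similar to that of the important separators of Marx (2006). Those cut techniques count the edges of a cut, whereas our cuts may consist of arbitrarily many edges of tiny capacity.

Section 1 defines the problem and the basic tools. Section 2 contains the structural results, the labeling algorithm, its analysis and the lower bounds.

## 1 The all-pairs parametric maximum flow problem

### 1.1 Networks with critical nodes

Let $G$ be a simple undirected graph with $n$ nodes. Each edge $e$ has an integer *nominal capacity* $c(e)\le U$. We identify the increasing parameter values with $1,\dots,h$. For each end $u$ of $e$ we are given integer *reduced capacities*

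$$c(e)\ge c_1(e,u)\ge c_2(e,u)\ge\dots\ge c_h(e,u)\ge0 .$$

When the set of critical nodes is $K$ and the parameter is $\lambda$, the capacity of $e$ is the least of $c(e)$ and of the numbers $c_\lambda(e,u)$ for the ends $u$ in $K$. For disjoint nonempty node sets $A$ and $B$, let $F(A,B,K,\lambda)$ be the maximum flow value from $A$ to $B$ under these capacities. Terminals may be critical or not. Node failures are the case $h=1$, $c_1=0$.

### 1.2 Instances, fences and level sets

Our recursion uses slightly more general objects. An *instance* is an undirected multigraph with node set $V$, nonnegative real nominal and reduced capacities as above, two *terminals* $\sigma,\tau$, and a set $W\subseteq V\setminus\{\sigma,\tau\}$.

A *query* is a triple $q=(\lambda,A,B)$, where $A$ and $B$ are disjoint, possibly empty, subsets of $W$. Its *nodes* are those of $A\cup B$, and its *size* is $|A\cup B|$. Its critical set is $K_q=A\cup B\cup\{\sigma,\tau\}$, and $c_q$ denotes the resulting capacities. A *solution* is a set $Y$ with $Y\cap K_q=A\cup\{\sigma\}$. Its cost is $c_q(Y,V\setminus Y)$, and $F(q)$ is the least cost. Here $c_q(S,T)$ is the total capacity of the edges between $S$ and $T$. The symbol $c$ without a subscript always means nominal capacity.

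We use two operations.

- *Subdividing* an edge replaces it by two edges of the same nominal capacity through a new node outside $W$. The old ends keep their reduced capacities. No value $F(q)$ changes.
- *Merging* a node into a terminal identifies the two and drops loops. If the node is merged *as critical*, its edge ends keep their reduced capacities. If it is merged *as ordinary*, these are replaced by the nominal ones.

An estimate $\tilde F\in[0,\infty]$ of $F$ has *tolerance* $\xi$ if $\tilde F\ge F$ always, and $\tilde F\le F+\xi$ whenever $F+\xi\le1$. Fix $k\ge2$ and $0<\varepsilon\le1$, and put

$$\varepsilon_0=\delta,\qquad \varepsilon_j=(k+1)\bigl(2\varepsilon_{j-1}+(k+9)\delta\bigr),$$

where the rational $\delta>0$ is chosen so that $\varepsilon_k\le\varepsilon/4$. We also need the constants

$$a=(k+2)(2k+5),\qquad \rho=\lceil \exp(4(2a+1)/\delta)\rceil,\qquad b=\lceil3\rho/\delta\rceil,\qquad \eta=\frac1{4(k+2)\rho}.$$

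From now on, factors hidden by $O(\cdot)$ may depend on $k$ and $\varepsilon$. In exponents, $O(k)$ hides an absolute constant.

A node set $X$ is a *fence of width $w$* for a set $S$ if $|X|\le w$ and the edges between $S$ and $V\setminus S$ that avoid $X$ have total nominal capacity at most $w$. For example, if $q$ has size at most $k$, then $K_q$ is a fence of width $k+2$ for every solution of cost at most 1.

The *order* of $S$ is

$$\operatorname{ord}(S)=\sum_{v\notin S}\min\{1,c(S,v)\}.$$

The contribution of $v$ equals $\min\{1,c(S\setminus v,v)+[v\in S]\}-[v\in S]$, where brackets denote an indicator. This is a concave function of a nonnegative modular function, minus a modular function. Hence ord is submodular, and in particular subadditive.

**Lemma 1.1** (Level sets). *Let $D_1,\dots,D_N$ have order at most $2a+1$, and let $\varphi(v)$ be the number of these sets that contain $v$. For every $\theta_0>0$ there is $\theta\in(\theta_0,\rho\theta_0]$ such that $L=\{v:\varphi(v)\ge\theta\}$ satisfies*

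$$\sum_{i=1}^N\min\{1,c(L,D_i\setminus L)\}\;\le\;\theta\operatorname{ord}(L)\;\le\;\delta N/4 .$$

*In particular, $c(L,D_i\setminus L)<\delta$ for at least $3N/4$ indices.*

**Proof:** Write $L_\theta=\{v:\varphi(v)\ge\theta\}$. Repeatedly replacing two incomparable sets by their union and intersection turns $D_1,\dots,D_N$ into $L_1,\dots,L_N$. By submodularity,

$$\int_0^\infty\operatorname{ord}(L_\theta)\,d\theta\le(2a+1)N .$$

If $\theta\operatorname{ord}(L_\theta)>\delta N/4$ throughout $(\theta_0,\rho\theta_0]$, the integral exceeds $(\delta N/4)\ln\rho\ge(2a+1)N$. So some $\theta$ satisfies the second inequality.

The sum on the left is at most $\sum_{v\notin L}\varphi(v)\min\{1,c(L,v)\}$. Since $\varphi<\theta$ outside $L$, the first inequality follows. □

## 2 Labels for all terminals and all critical nodes

Our main result is the following.

**Theorem 2.1.** *Fix $k\ge2$ and $0<\varepsilon\le1$. The nodes of any network as in Section 1.1 can be given labels of $O(\log^{5k+1}(nh)\log(nU))$ bits with this property. Whenever $|A\cup B\cup K|\le k$, the labels of these nodes and their roles determine a step function $\tilde F$ such that*

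$$F(A,B,K,\lambda)\le\tilde F(\lambda)\le(1+\varepsilon)F(A,B,K,\lambda)\qquad\text{for all }\lambda .$$

*The function is computed in $(\log(nhU))^{O(k)}$ time. The labels are computed deterministically in $(nh)^{O(k)}\log^{O(1)}(2U)$ time.*

A *scheme of rank $j$* for an instance consists of a *header* and of a label for each node of $W$. It must estimate $F(q)$ with tolerance $\varepsilon_j$, for every query of size at most $j$, from the header and the labels of the nodes of $q$. We build schemes by induction on $j\le k$. Section 2.1 shows how to split a query across a fence. Section 2.2 deals with the case in which no optimal cut provides a balanced fence.

### 2.1 Finding few patterns

**Theorem 2.2** (Bounded pattern property). *There is a constant $M=M(k,\delta)$ with the following property. In any instance, let $X=X_0\cup X_1$ be disjoint from $W$, where $|X_0|\le b$ and the nominal degrees of the nodes of $X_1$ add up to at most $2b$. Then there is a list of at most $M$ subsets of $X$ such that every query $q$ of size at most $k$ with $F(q)\le1$ has a solution $Y$ of cost at most $F(q)+\delta$ with $Y\cap X$ in the list.*

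**Proof:** Fix an optimal solution $Y_q$ for each such query, and scan the queries by nondecreasing $\lambda$. If the list does not yet serve $q$, *select* $q$ and append $Y_q\cap X$. We bound the number of selected queries.

Write the nodes of each query as a tuple, with those of $A$ first. By the pigeonhole principle, restrict attention to selected queries with the same $|A|$, the same $|B|$ and the same $Y_q\cap X_0$. Color each pair $q,q'$, with $q$ selected first, by three pieces of data:

- which positions of $q$ and $q'$ hold equal nodes;
- which positions of $q$ hold nodes of $Y_{q'}$;
- which positions of $q'$ hold nodes of $Y_q$.

There are at most $2^{k^2+2k}$ colors. Let $N=\lceil4(8b\rho+1)/\delta\rceil$. If more than a suitable constant $M$ of queries are selected, the theorem of Ramsey (1930) gives a subsequence $q_0,\dots,q_N$ whose pairs all have one color. Write $Y_i$ for $Y_{q_i}$.

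Suppose that position $p$ of $q_i$ equals position $p'$ of $q_l$ for some, and hence all, $i<l$. Comparing $q_0,q_1,q_2$ shows that $p=p'$ and that this position is constant. Thus every query node either occupies the same position in all the queries, or occurs in only one. Let $T_i$ be the set of nodes occurring only in $q_i$, and put

$$D_i=(Y_{i-1}\mathbin{\triangle}Y_i)\setminus(T_{i-1}\cup T_i),\qquad i=1,\dots,N.$$

No critical node of any $q_l$ lies in any $D_i$. This is clear for the terminals and for the common nodes. If $v\in T_l$ with $l\ne i-1,i$, then $i-1$ and $i$ are on the same side of $l$, so $v\in Y_{i-1}$ if and only if $v\in Y_i$.

An edge leaving $D_i$ either ends at one of the at most $2k+2$ critical nodes of $q_{i-1}$ and $q_i$, or crosses one of $Y_{i-1},Y_i$ at its nominal capacity. Hence $\operatorname{ord}(D_i)\le2k+4$.

Apply Lemma 1.1 with $\theta_0=\delta N/(8b\rho)$. The resulting set $L$ contains no critical node of any $q_l$, and $\operatorname{ord}(L)\le2b\rho$. Define

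$$\alpha_i=\min\{1,c(L,D_i\setminus L)\},\qquad\beta_i=\min\{1,c(L,T_{i-1}\cup T_i)\}.$$

Let $\mu_i$ be the total nominal degree of $(X_1\cap D_i)\setminus L$. Let $\kappa_i\in[0,1]$ be the part of the cost of $Y_i$, for $q_i$, due to edges that meet $L$. Then

$$\sum_i\alpha_i\le\frac{\delta N}4,\qquad\sum_i\beta_i\le2\operatorname{ord}(L)\le4b\rho,\qquad\sum_i\mu_i\le2b\theta\le\frac{\delta N}4,\qquad\sum_i(\kappa_{i-1}-\kappa_i)\le1 .$$

By the choice of $N$, some $i$ satisfies

$$2\alpha_i+2\beta_i+\mu_i+\kappa_{i-1}-\kappa_i\le\delta. \tag{1}$$

Since $\kappa_{i-1}-\kappa_i\ge-1$, this forces $\alpha_i,\beta_i<1$, so neither is truncated.

The set $Z=(Y_{i-1}\cap L)\cup(Y_i\setminus L)$ is a solution of $q_i$. We divide its cost into three parts.

- Edges that do not meet $L$ contribute $F(q_i)-\kappa_i$.
- Edges from $L$ to $(D_i\setminus L)\cup T_{i-1}\cup T_i$ contribute at most $\alpha_i+\beta_i$.
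- Any other edge meeting $L$ crosses $Z$ exactly when it crosses $Y_{i-1}$. It has the same critical ends in both queries, and $q_i$ does not have the smaller parameter. Its capacity for $q_i$ is therefore at most its capacity for $q_{i-1}$. These edges contribute at most $\kappa_{i-1}$.

On $X$, the sets $Z$ and $Y_{i-1}$ differ only in $(X_1\cap D_i)\setminus L$. Moving these nodes to the other side costs at most $\mu_i$. By (1), $q_i$ has a solution of cost at most $F(q_i)+\delta$ that agrees with $Y_{i-1}$ on $X$. This contradicts the selection of $q_i$. □

**Lemma 2.1** (Splitting). *Let $S$ have a fence $X$ of width $b$. There are $O(1)$ instances, called children, with the following property. If a query $q$ of size at most $j\le k$ has nodes both inside and outside $S$, then schemes of rank $j-1$ for the children estimate $F(q)$ with tolerance $2\varepsilon_{j-1}+\delta$. One only needs to know which nodes of $q$ lie in $S$, and the names of the nodes of $X$.*

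**Proof:** For each $v\in X\cap W$, form two children by merging $v$, as critical, into $\sigma$ or into $\tau$. If $q$ uses such a node, $F(q)$ is the value of a smaller query in one of these children.

For the other queries, subdivide each edge that crosses $S$ and avoids $X$, and let $X_1$ be the set of new nodes. Apply Theorem 2.2 with $X_0=X$ and with $W\setminus X$ in place of $W$. For each listed set $P$, merge the nonterminal nodes of $P$ into $\sigma$, and the other nonterminal nodes of $X\cup X_1$ into $\tau$, all as ordinary.

Now no edge joins a nonterminal node of $S$ to a nonterminal node outside $S$. Form one child from the edges having a nonterminal end in $S$, and another from the remaining edges. The least cost of a solution with pattern $P$ is the sum of the values of the two restrictions of $q$. Each restriction has size at most $j-1$.

Return the minimum, over $P$, of the sum of the two estimates. This is at least $F(q)$. If $F(q)+2\varepsilon_{j-1}+\delta\le1$, then for some $P$ the two values add up to at most $F(q)+\delta$, and each is estimated within $\varepsilon_{j-1}$. □

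### 2.2 Covering the small sides

We begin with fixed capacities.

**Lemma 2.2.** *Let $S_1,\dots,S_N$ be sets of order at most $a$, each containing at most $r$ nodes of $W$, and let $x_i\in S_i$. There is a family of clusters such that:*

- *every cluster has order at most $\rho$ and contains at most $2\rho r$ nodes of $W$;*
- *every node lies in $O(\log^2(N+1))$ clusters;*
- *every $i$ is served by a cluster $C$, meaning that $x_i\in C$ and $c(S_i\cap C,S_i\setminus C)\le2\delta$.*

**Proof:** We describe a round that serves at least $3/16$ of the unserved indices and puts each node in $O(\log(N+1))$ new clusters. Then $O(\log(N+1))$ rounds suffice.

Group the unserved indices greedily. Choose a set $S_l$ that contains $x_i$ for the largest number of ungrouped indices $i$. These indices form a group with *seed* $S_l$. Repeat until all are grouped.

Fix a power of two $g$, and let $I$ be the union of the groups with size in $(g/2,g]$. When the first of these groups was formed, all of $I$ was ungrouped. So every $S_l$ contains $x_i$ for at most $g$ indices $i\in I$.

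For $i\in I$, let $D_i$ be the union of $S_i$ and its seed, and let $\varphi$ count these sets. Then $\sum_{i\in I}\varphi(x_i)\le2g|I|$, so $\varphi(x_i)\le8g$ for at least $3/4$ of the indices. Apply Lemma 1.1 with $\theta_0=8g$, obtaining $L$. Call $i$ *good* if $x_i\notin L$ and $c(L,D_i\setminus L)<\delta$. At least half of $I$ is good. For good $i$, the set $D_i'=D_i\setminus L$ has order at most $2a+\delta$.

Keep the groups with at least $g/8$ good indices. There are at most $2|I|/g$ groups, so at least $|I|/4$ good indices remain.

For a kept group with $N'$ good indices, apply Lemma 1.1 to their sets $D_i'$ with $\theta_0=N'/\rho$. Let the resulting level set be a cluster $C$. Its threshold lies in $(N'/\rho,N']$. Hence $\operatorname{ord}(C)\le\rho$ and $|C\cap W|\le2\rho r$. Moreover, $C$ avoids $L$ and contains the part of the seed outside $L$, so it contains every good $x_i$ of the group. For at least $3/4$ of these indices,

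$$c(S_i\cap C,S_i\setminus C)\le c(C,D_i'\setminus C)+c(D_i',L)<2\delta .$$

Thus at least $3|I|/16$ indices are served.

A node of $C$ lies in more than $g/(8\rho)$ sets $D_i$ of the group. Being outside $L$, it lies in fewer than $8g\rho$ sets $D_i$ altogether. So it belongs to at most $64\rho^2$ clusters for this $g$. Doing the same for every $g$ completes the round. □

A minimum cut of a query need not have small order, since the edges at its critical nodes have been reduced. Monotonicity lets us enclose it in a set of small order in one auxiliary network.

Say that a cluster $C'$ *cuts* a cluster $C$ if $c(C\cap C',C\setminus C')>\delta$. Call the nodes of $W\cup\{\sigma,\tau\}$ *hubs*.

**Lemma 2.3.** *Suppose that no two hubs are adjacent. Let $\mathcal Q$ be a family of queries of size at most $k$ and value at most 1. For each $q\in\mathcal Q$, let $Y_q$ be an optimal solution or its complement, with $|Y_q\cap W|\le r$. Then there is an ordered family of clusters with these properties, where $\Delta=O(\log^2(|\mathcal Q|+2))$.*

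1. *Each cluster contains at most $2(k+2)\rho r$ nodes of $W$, and each node lies in at most $\Delta$ clusters.*
2. *For every $q\in\mathcal Q$ and $x\in K_q\cap Y_q$, some cluster $C\ni x$ satisfies $c_q(Y_q\cap C,Y_q\setminus C)\le2\delta$.*
3. *Each cluster $C$ has a fence $X(C)$ of width $b-1$ that contains every hub $z\notin C$ with $c(C,z)>\delta$.*
4. *Each cluster is cut by $O(\Delta)$ earlier clusters.*

**Proof:** For each hub $u$ that belongs to some $K_q\cap Y_q$, let $q(u)$ be such a query with the smallest parameter, say $\lambda(u)$.

Build a network $H$ with fixed capacities as follows. For each such $u$, add a node $u'$ and join it to $u$ with capacity 2. For every edge $e=uv$, leave capacity $c_{\lambda(u)}(e,u)$ on $uv$ and put the rest of $c(e)$ on a new edge $u'v$. For a set $S$, let $S^+$ consist of $S$ and the primed copies of its nodes. Define

$$S_q=(Y_q\setminus K_q)^+\;\cup\bigcup_{u\in K_q\cap Y_q}\Bigl(\{u\}\cup(Y_{q(u)}\setminus K_{q(u)})^+\Bigr).$$

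This set contains $Y_q$ and is a union of at most $k+2$ sets. Each of them has order at most $2k+5$ in $H$. Indeed, the critical nodes of the corresponding query and their copies contribute at most $2k+4$. All other edges leaving the set are paid for in the optimal cost of that query, which is at most 1. Hence $S_q$ has order at most $a$ and contains at most $(k+2)r$ nodes of $W$.

Apply Lemma 2.2 in $H$ to all pairs $(S_q,x)$ with $x\in K_q\cap Y_q$. From each resulting cluster $\hat C$ obtain $C$ by discarding the primed nodes. This gives (1).

For (2), let $\hat C$ serve $(S_q,x)$, and consider an edge $e=uv$ inside $Y_q$ whose end $u$ has a copy. If $u\in K_q$, the parameter of $q$ is at least $\lambda(u)$, so $c_q(e)$ is at most the capacity of $uv$ in $H$. If $u\notin K_q$, then $u,u'\in S_q$. They lie on the same side of $\hat C$, since their edge has capacity $2>2\delta$, and the two parts of $e$ add up to $c(e)$. All other edges have their nominal capacities in $H$. Thus the bound $2\delta$ carries over.

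For (3), call a node outside $\hat C$ *heavy* if it receives capacity more than 1 from $\hat C$. Let $X$ consist of the original nodes that are heavy or have a heavy copy. Then $|X|\le\rho$, and $X$ contains every node that $\hat C$ separates from its copy. If an edge crosses $C$ and avoids $X$, all its parts cross $\hat C$ and end at nodes that are not heavy. So these edges have total capacity at most $\rho$.

The nodes of $X\cap C$ are hubs. Therefore the edges from $C$ to hubs outside $C\cup X$ avoid $X$, and at most $\rho/\delta$ such hubs receive more than $\delta$. Adding them to $X$ gives $X(C)$.

For (4), fix $C'$. At most $b\Delta$ clusters meet $X(C')$. Any other cluster cut by $C'$ contains more than $\delta$ of the capacity that crosses $C'$ and avoids $X(C')$. This capacity is at most $b$, and each edge lies inside at most $\Delta$ clusters. So $C'$ cuts at most $d=b\Delta(1+1/\delta)$ clusters.

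By averaging, every nonempty subfamily has a member cut by at most $d$ of its members. Put such a member last, remove it, and repeat. □

### 2.3 The labeling algorithm

The header of every scheme is the function $\lambda\mapsto F(\lambda,\emptyset,\emptyset)$, rounded up to a multiple of $\delta$ where it is at most 1, and replaced by $\infty$ elsewhere. The function is nonincreasing, so the header has $O(1)$ steps. By itself it is a scheme of rank 0.

For rank $j\ge1$, first subdivide every edge, so that no two hubs are adjacent. Then partition $W$ recursively. A set $W'$ of this hierarchy is responsible for the queries whose nodes lie in $W'$ but not in a single one of its parts. While processing $W'$, we use it in place of $W$.

Let $\mathcal Q$ be the family of queries with nodes in $W'$, size at most $j$ and value at most 1. Fix an optimal solution for each of them. Perform the first of the following steps that applies.

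- (*leaf step*) If $W'=\{v\}$, store at $v$ the value functions of the two queries on $v$, rounded like the header.
- (*separation step*) Suppose that the solution $Y$ of some $q\in\mathcal Q$ has more than $\eta|W'|$ nodes of $W'$ on each side. The parts are $W'\cap Y$ and $W'\setminus Y$. Form the children of Lemma 2.1 for the set $Y$ and its fence $K_q$.
- (*cluster step*) Otherwise every solution has a side with at most $r=\eta|W'|$ nodes of $W'$. Apply Lemma 2.3 to these sides. Nodes of $W'$ with the same earliest cluster form a part, and nodes in no cluster form singleton parts. Form the children described below.

For a query $q$ and a cluster $C$, let $c_{q,C}$ be the capacities obtained when only the nodes of $K_q\cap(C\cup X(C))$ are critical. For $P\subseteq K_q\cap C$ containing at most one terminal, define the *local value*

$$f_q(C,P)=\min\{c_{q,C}(Y,V\setminus Y):\;Y\subseteq C,\ Y\cap K_q=P\}.$$

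This is the value of a query in the following *local instance*. Its source is the terminal in $P$, or a new isolated node if there is none. Its sink is obtained by merging all the nodes outside $C$ and the terminals not in $P$. A node is merged as critical exactly when it belongs to $K_q\cap(C\cup X(C))$. The nodes available for queries are those of $W'\cap C$.

The local instance depends only on $C$, on $P\cap\{\sigma,\tau\}$ and on $K_q\cap(X(C)\setminus C)$. So each cluster has $O(1)$ local instances, and we make all of them children.

We also apply Lemma 2.1 to each local instance of $C$ and each earlier cluster $C'$ that cuts $C$. The set to be split off is the unmerged part of $C\cap C'$. The sink and the unmerged nodes of $X(C')\cap C$ form a fence of width $b$ for it. The resulting instances are further children attached to $C$.

Every child receives a scheme of rank $j-1$. For each $W'$ containing $v$, the label of $v$ records its part and the following data.

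- In a separation step: the fence, the headers of the children, and the labels of $v$ in the children to which it belongs.
- In a cluster step, for each cluster $C$ containing $v$, $\sigma$ or $\tau$: which of these three nodes $C$ contains, its position in the order, and its fence. The label also lists the earlier clusters that cut $C$, with their fences. Finally it holds the headers of all children attached to $C$, and the labels of $v$ in those to which it belongs.

### 2.4 The algorithm correctness

A query of size 0 is answered by the header, and one of size 1 by a leaf. Every other query has exactly one responsible set $W'$, which can be found from the labels. No error is incurred on the way to $W'$. In a separation step, Lemma 2.1 gives tolerance $2\varepsilon_{j-1}+\delta\le\varepsilon_j$. It remains to treat a cluster step.

A *decomposition* of $q=(\lambda,A,B)$ is a partition of $A\cup\{\sigma\}$, or of $B\cup\{\tau\}$, into nonempty sets $P_i$, together with clusters $C_i\supseteq P_i$. Its value is $\sum_if_q(C_i,P_i)$. It has at most $k+1$ terms.

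**Property 2.1.** *Every decomposition has value at least $F(q)$. If $F(q)\le1$, some decomposition has value at most $F(q)+(k+1)(k+6)\delta$.*

**Proof:** Take the union of sets attaining the local values. This union, or its complement, is a solution of $q$. Cut capacity is subadditive and $c_q\le c_{q,C}$, which proves the first claim.

For the second, let $Y$ be the small side chosen for $q$, and list $K_q\cap Y$ as $x_1,x_2,\dots$. Choose $C_i\ni x_i$ by Lemma 2.3(2), and put

$$Y_i=(Y\cap C_i)\setminus(C_1\cup\dots\cup C_{i-1}),\qquad P_i=Y_i\cap K_q .$$

An edge inside $Y$ that leaves some $Y_i$ crosses one of the chosen clusters, and it leaves at most two of the sets $Y_i$. Therefore

$$\sum_ic_q(Y_i,V\setminus Y_i)\le F(q)+4(k+1)\delta .$$

By Lemma 2.3(3), replacing $c_q$ with $c_{q,C_i}$ adds at most $(k+2)\delta$ to the $i$th term. Discard the terms with empty $P_i$ to obtain the required decomposition. □

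**Property 2.2.** *Suppose that $W'$ is responsible for $q$. The labels of the nodes of $q$ estimate each local value occurring in a decomposition with tolerance $2\varepsilon_{j-1}+3\delta$.*

**Proof:** Consider $f=f_q(C,P)$. The cluster $C$ contains a terminal or a node of $q$, so its data are available. If some node of $q$ lies outside $C$, then $f$ is the value of a query of size at most $j-1$ in a local instance, and we are done.

Suppose that all nodes of $q$ lie in $C$. Let $C'$ be the earliest cluster containing any of them. It does not contain all of them, since they would then belong to one part. So $C'$ precedes $C$, and the labels tell us whether it cuts $C$. If it does, Lemma 2.1 estimates $f$ with tolerance $2\varepsilon_{j-1}+\delta$.

If it does not, let $q'$ and $q''$ be the restrictions of $q$ to its nodes inside and outside $C'$. Both have size at most $j-1$. Put

$$f'=f_{q'}(C,P\cap C'),\qquad f''=f_{q''}(C,P\setminus C').$$

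The edges between $C\cap C'$ and $C\setminus C'$ have total nominal capacity at most $\delta$. Every other edge meeting $C\cap C'$ has the same capacity under $c_{q,C}$ and $c_{q',C}$. Likewise, every other edge meeting $C\setminus C'$ has the same capacity under $c_{q,C}$ and $c_{q'',C}$.

If $Y$ attains $f$, the sets $Y\cap C'$ and $Y\setminus C'$ show that $f'+f''\le f+2\delta$. If $Y'$ and $Y''$ attain $f'$ and $f''$, the set $(Y'\cap C')\cup(Y''\setminus C')$ shows that $f\le f'+f''+\delta$. We return $\delta$ plus the estimates of $f'$ and $f''$, which has the claimed tolerance. □

The decoder returns the least estimated value of a decomposition, or $\infty$ if there is none. This is at least $F(q)$.

Suppose that $F(q)+\varepsilon_j\le1$. In the decomposition of Property 2.1, every term $f$ satisfies $f+2\varepsilon_{j-1}+3\delta\le1$. By Property 2.2, the total error is at most

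$$(k+1)(k+6)\delta+(k+1)(2\varepsilon_{j-1}+3\delta)=\varepsilon_j .$$

We have thus obtained a scheme of rank $j$.

### 2.5 The computational complexity

**Proof of Theorem 2.1:** Attach to each node $v$ of $G$ a new node $v^*$, by an edge whose nominal and reduced capacities all equal $n^2U$. Add isolated terminals $\sigma,\tau$, and let $W$ consist of all other nodes. The label of $v$ will contain the data of both $v$ and $v^*$.

Given $A,B,K$, replace each node $v\in(A\cup B)\setminus K$ by $v^*$. Assign each remaining node of $K$ to the source side or the sink side, in all possible ways. By the max-flow min-cut theorem, $F(A,B,K,\lambda)$ is the least value of these at most $2^k$ queries, each of size at most $k$.

For $i=0,1,\dots,\lceil\log_2(4n^2U)\rceil$, divide all capacities by $2^i$ and build a scheme of rank $k$. Multiply its estimates by $2^i$. Take the minimum over all scales and assignments, and round down to an integer. The result is at least the true value $F$, since $F$ is an integer.

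If $F\ge1$, there is a scale with $2F\le2^i<4F$. At that scale $F/2^i+\varepsilon_k\le1$, and the error is at most $2^i\varepsilon_k\le\varepsilon F$. If $F=0$, scale $i=0$ gives at most $1/4$, which is rounded to 0.

For the label length, put $\Lambda=\log(nh)$. Each rank multiplies the number of edges by at most four, so names of nodes and clusters take $O(\Lambda)$ bits. Every family $\mathcal Q$ has $O(hn^k)$ members, so $\Delta=O(\Lambda^2)$.

The parts of $W'$ have size at most $(1-\eta)|W'|$ in a separation step, and at most $|W'|/2$ in a cluster step. Hence the hierarchy has depth $O(\Lambda)$. At each level, a label refers to $O(\Delta)$ clusters, each with $O(\Delta)$ children. The length $\ell_j$ of a label together with its header thus satisfies

$$\ell_0=O(\Lambda),\qquad\ell_j=O(\Lambda^5)\,\ell_{j-1}.$$

So $\ell_k=O(\Lambda^{5k+1})$, and there are $O(\log(nU))$ scales.

At each rank the decoder makes $O(\Delta)$ recursive calls and compares $O(\Delta^{k+1})$ decompositions. One evaluation therefore takes $(\log(nhU))^{O(k)}$ time. The parameter enters only through the stored step functions. Evaluating at each of their thresholds gives the whole of $\tilde F$ within the same bound.

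Finally, each instance has polynomially many children, and the recursion has depth $k$. The greedy procedures of Theorem 2.2 and Lemmas 2.2 and 2.3 take time polynomial in the size of the instance and the number of queries. They use only ordinary minimum cut computations and comparisons of level sets. The construction time follows. □

Taking $h=1$ and $c_1=0$ gives:

**Corollary 2.1.** *For fixed $k$ and $\varepsilon$, labels of $O(\log^{5k+1}n\,\log(nU))$ bits suffice to approximate within $1+\varepsilon$ the maximum flow value between any two nodes of an undirected network, after any $k-2$ nodes fail.*

For affine capacities, the critical nodes may also move independently and in either direction.

**Corollary 2.2.** *Suppose that each critical node $u$ has its own parameter $x_u\in\{0,1/U,\dots,1\}$. Let the reduced capacity of $e$ at $u$ be $(1-x_u)p(e,u)+x_up'(e,u)$, with integers $p(e,u),p'(e,u)\in[0,c(e)]$. For fixed $k$ and $\varepsilon$, labels of $(\log(nU))^{O(k)}$ bits approximate all the resulting flow values with $|A\cup B\cup K|\le k$ within $1+\varepsilon$.*

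**Proof:** Multiply all capacities by $U$. Round the integers $Ux_u$ and $U(1-x_u)$ up to members of $\{0\}\cup\{\lfloor(1+\varepsilon)^i\rfloor:i\ge0\}$, and cap the resulting capacities at their nominal values. Each capacity grows by a factor of at most $1+\varepsilon$, and each node is left with $R=O(\log^2(2U))$ possible states.

Take $O(\log n)$ colorings of the nodes with $k$ colors, such that every set of at most $k$ nodes gets distinct colors in one of them (Alon, Yuster, and Zwick, 1995). For each coloring and each of the $R^k$ assignments of states to colors, apply Theorem 2.1 with $h=1$. Each node stores all these labels and its colors. One of the labelings represents the required states of $K$. The total factor is $(1+\varepsilon)^2$, and we rescale $\varepsilon$. □

### 2.6 Why the assumptions are needed

**Theorem 2.3.** *Even for $k=3$ and $U,h\le n$, some label must have $\Omega(n)$ bits if any one of the following changes is made in Theorem 2.1.*

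1. *The network is directed.*
2. *Reduced capacities may exceed the nominal ones.*
3. *Exact values are required.*
4. *The reduced capacities are nonincreasing at one critical node and nondecreasing at another.*
5. *Two critical nodes may use different values of the parameter.*

*Except in case 3, this holds for every approximation factor.*

**Proof:** Let $\Gamma$ be an arbitrary bipartite graph with $\lfloor(n-1)/2\rfloor$ nodes on each side. In the first three cases we recover $\Gamma$ from the labels, which must therefore hold $\Omega(n^2)$ bits in total. Let $x$ and $y$ be on opposite sides.

In case 1, direct the edges from the side of $x$ to that of $y$, with unit capacities. In case 2, give them nominal capacity 0 and reduced capacity 1, and take $K=\{x\}$. In both cases, the flow value from $x$ to $y$ is positive exactly when $xy\in\Gamma$.

In case 3, use unit capacities, and join a new node $t$ to every node on the side of $y$ with capacity $n$. The flow value from $x$ to $t$ is the degree of $x$. It drops when $y$ fails exactly when $xy\in\Gamma$.

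In case 4, let $h=n-2$ and $J\subseteq\{1,\dots,h\}$. For each $j\in J$, create a path $s,z_j,t$ of unit edges. Its reduced capacity at $s$ is 1 for $\lambda\le j$, and its reduced capacity at $t$ is 1 for $\lambda\ge j$. Otherwise these capacities are 0. With $K=\{s,t\}$, the flow value is positive exactly when $\lambda\in J$. So two labels determine $J$.

Reversing the order of the parameter values at $t$ gives case 5. □

## 3 Conclusion

We have shown that one preprocessing of an undirected network serves all sources, all sinks, all sets of critical nodes of bounded size and all values of a common parameter. This holds for approximate flow values, when the capacities at the critical nodes are nonincreasing and bounded by their nominal values. The information needed to combine the effects of several critical nodes fits in polylogarithmic labels.

The result concerns values and does not produce the flows themselves. It is also far from practical. The constant $M$ obtained from Ramsey's theorem is doubly exponential in $k^{O(k)}/\varepsilon$, and the construction examines all queries. Two questions remain open. Can the labels be built with a polylogarithmic number of maximum flow computations? Can their length be made polynomial in $k$, $1/\varepsilon$ and $\log(nhU)$?

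## References

Alon, N., R. Yuster, and U. Zwick. (1995). "Color-Coding." *JACM*, 42(4), 844–856.

Arai, T., S. Ueno, and Y. Kajitani. (1993). "Generalization of a Theorem on the Parametric Maximum Flow Problem." *Discrete Applied Mathematics*, 41, 69–74.

Awerbuch, B. and D. Peleg. (1990). "Sparse Partitions." *Proc. 31st FOCS*, 503–513.

Baswana, S. and A. Pandey. (2022). "Sensitivity Oracles for All-Pairs Mincuts." *Proc. SODA*. arXiv:2011.03291.

Bhanja, K., Y. Kenneth-Mordoch, and A. Petruschka. (2026). "An Optimal Structure for All-Pairs Nearest Mincuts and Sensitivity Oracles for Edge Insertions." arXiv:2609.31290.

Chitnis, R., M. Cygan, M. Hajiaghayi, M. Pilipczuk, and M. Pilipczuk. (2016). "Designing FPT Algorithms for Cut Problems Using Randomized Contractions." *SIAM J. Comput.*, 45(4), 1171–1229.

Chitnis, R., L. Kamma, and R. Krauthgamer. (2016). "Tight Bounds for Gomory-Hu-like Cut Counting." *Proc. WG*. arXiv:1511.08647.

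Choudhary, K., A. Kumar, and L. Saggi. (2026). "Sensitivity Oracles for Matroid Packing, Matroid Covering, and Matching Problems with Applications." arXiv:2609.01283.

Elmaghraby, S.E. (1964). "Sensitivity Analysis of Multiterminal Flow Networks." *Operations Research*, 12(5), 680–688.

Gallo, G., M.D. Grigoriadis, and R.E. Tarjan. (1989). "A Fast Parametric Maximum Flow Algorithm and Applications." *SIAM J. Comput.*, 18(1), 30–55.

Gomory, R.E. and T.C. Hu. (1961). "Multi-Terminal Network Flows." *J. SIAM*, 9(4), 551–570.

Katz, M., N.A. Katz, A. Korman, and D. Peleg. (2004). "Labeling Schemes for Flow and Connectivity." *SIAM J. Comput.*, 34(1), 23–40.

Leighton, T. and S. Rao. (1999). "Multicommodity Max-Flow Min-Cut Theorems and Their Use in Designing Approximation Algorithms." *JACM*, 46(6), 787–832.

Marx, D. (2006). "Parameterized Graph Separation Problems." *Theoretical Computer Science*, 351(3), 394–406.

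McCormick, S.T. (1999). "Fast Algorithms for Parametric Scheduling Come From Extensions to Parametric Maximum Flow." *Operations Research*, 47(5), 744–756.

Parter, M., A. Petruschka, and S. Pettie. (2024). "Connectivity Labeling and Routing with Multiple Vertex Failures." *Proc. STOC*. arXiv:2307.06276.

Ramsey, F.P. (1930). "On a Problem of Formal Logic." *Proc. London Math. Soc.*, 30, 264–286.

Scutellà, M.G. (2007). "A Note on the Parametric Maximum Flow Problem and Some Related Reoptimization Issues." *Annals of Operations Research*, 150, 231–244.

Zhu, C.J., S. Storandt, K.-Y. Lam, S. Han, and J. Bi. (2019). "Improved Dynamic Graph Learning through Fault-Tolerant Sparsification." *Proc. 36th ICML*.
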